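# LISTING ALL SPARSE DECOMPOSITIONS: A NULL SPACE CRITERION BEYOND UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classical condition on the kernel of a dictionary tells when ℓ¹ minimization recovers every $k$-term decomposition. We prove a counterpart for the range where decompositions are no longer unique. For a real dictionary with $K$ atoms, cover the ℓ¹ unit ball of the kernel by $2^H$ balls of radius $1/100$ in the norm that sums the $k$ largest moduli. Then every signal has at most $2^{O((1+H)\log^2K)}$ decompositions into at most $k$ linearly independent atoms, whatever the sizes of the coefficients. Given the covering, they can all be computed with that many arithmetic operations and linear programs. For lists that must also approximate compressible representations we prove a converse, up to logarithmic factors and a constant change of radius. For any dictionary of coherence $M$ we construct the covering, and obtain the bound $2^{O((1+k^2M^2)\log^4K)}$ on both the list size and the running time. The exponent $k^2M^2$ is optimal up to logarithmic factors, already for two perfectly incoherent bases.

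## 1. INTRODUCTION

A signal $y\in\mathbb R^N$ that mixes components of several kinds is often best described in a **dictionary**, that is, a spanning family of $K\ge N$ unit vectors called atoms. We arrange the atoms as the columns of a matrix $\mathbf D=[g_1,\dots,g_K]$, and call any solution $\alpha$ of $\mathbf D\alpha=y$ a representation of $y$. Two standard ways to select a representation are

$$\text{minimize }\|\alpha\|_0\quad\text{subject to }y=\mathbf D\alpha,\tag{1}$$

where $\|\alpha\|_0$ is the number of nonzero terms, and

$$\text{minimize }\|\alpha\|_1\quad\text{subject to }y=\mathbf D\alpha.\tag{2}$$

Problem (1) is NP-hard [1], whereas (2) is a linear program (LP). After work on pairs of bases [2, 3], Gribonval and Nielsen [4] and Donoho and Elad [5] proved that a representation with $k<\frac12(1+1/M)$ terms is the only solution of both problems, where $M$ is the coherence of $\mathbf D$. In [4] this is derived from a criterion on the kernel of $\mathbf D$, now called the null space property. Cohen, Dahmen and DeVore [6] showed that a condition of the same type characterizes stable recovery.

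Once the criterion fails, a signal may have many sparse representations, and one would like to count them and find them. Dragotti and Lu [7] list them in polynomial time for spikes and sines when $k<\sqrt2/M$, and treat some other structured pairs. Abo Khamis, Gilbert, Ngo and Rudra [8] formulated sparse approximation as list decoding. For $k=O(1/M)$ they bound lists in which no atom is used too often, and they ask for algorithms. Çivril [9] asks whether $M=O(1/k)$ is enough to solve sparse approximation exactly. These works give no bound on the full list, and no algorithm, for a general dictionary at, say, $k=10/M$.

In this paper we extend the null space criterion to lists. The classical criterion bounds the *radius* of the unit ball of the kernel in a certain norm. We show that the *covering number* of the same ball, at one fixed radius, controls all the sparse representations of all signals. No incoherence is assumed, and the coefficients may have any dynamic range. The algorithm takes a covering as input, which does not depend on the signal. For incoherent dictionaries we build one, and so solve (1) in quasi-polynomial time whenever its solutions have $O(1/M)$ terms.

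The proofs use Maurey's sampling argument [10] and the Sauer–Shelah lemma [11]. The plan of confining many supports to a few slightly larger sets is borrowed from the container method of combinatorics [12]. An exponent $k^2/N$, which is our $k^2M^2$ for $M=N^{-1/2}$, also appears in the certification of random restricted isometries [13].

Section 2 fixes the notations and Section 3 states the general results. Sections 4 and 5 apply them to incoherent dictionaries and to unions of bases. The main theorem is proved in Section 6.

## 2. NOTATIONS

Throughout, $K\ge2$ and $1\le k\le K$. We write $\log$ for the logarithm in base 2, and $C,c$ for positive absolute constants. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We put

$$\|x\|_{(s)}:=\max_{|S|\le s}\|x_S\|_1,\qquad \sigma_s(x):=\|x\|_1-\|x\|_{(s)}.$$

Thus $\sigma_s$ is the ℓ¹ error of best $s$-term approximation. It is 1-Lipschitz in ℓ¹ and satisfies $\sigma_{s+s'}(x+x')\le\sigma_s(x)+\sigma_{s'}(x')$.

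The **coherence** is $M:=\max_{i\ne j}|\langle g_i,g_j\rangle|$. The **spark** is the least number of linearly dependent atoms.

A representation is **irreducible** if the atoms it uses are linearly independent. Every solution of (1) is irreducible, since otherwise one could cancel a term by adding a kernel vector. By strict concavity, so is every representation that minimizes $\sum_i|\alpha_i|^\tau$ for some $0<\tau<1$.

Let $\mathcal B:=\{z\in\operatorname{Ker}\mathbf D:\|z\|_1\le1\}$. The quantity used in [4] is $P_1(S,\mathbf D):=\max_{z\in\mathcal B}\|z_S\|_1$. A **$(k,\varepsilon)$-net** is a finite set $\mathcal N\subset\mathbb R^K$ such that every $z\in\mathcal B$ satisfies $\|z-\nu\|_{(k)}\le\varepsilon$ for some $\nu\in\mathcal N$. The **null space entropy** is

$$H_k(\varepsilon):=\min\{\log|\mathcal N|:\ \mathcal N\text{ is a }(k,\varepsilon)\text{-net}\}.\tag{3}$$

Since $\mathcal B$ is symmetric, $H_k(\varepsilon)=0$ if and only if $P_1(S,\mathbf D)\le\varepsilon$ for all $|S|\le k$. The null space property of order $k$ therefore says that $H_k(\varepsilon)=0$ for some $\varepsilon<1/2$.

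A **step** is an arithmetic operation, a comparison, or the solution of an LP with polynomially many variables and constraints. Our algorithms are deterministic. For rational input each step takes polynomial time (see Section 6.4).

We will use two elementary covering facts.

**(V)** In a normed space of dimension $d$, the unit ball cannot be covered by fewer than $2^d$ balls of radius $1/2$. For $0<\varepsilon\le1$, an $\varepsilon$-separated subset of the ball of radius 2 has at most $(5/\varepsilon)^d$ points. Both statements follow by comparing volumes.

**(G)** Let $F\subset\mathbb R^K$ be a subspace of dimension $d$ and let $0<\delta\le1$. One can compute at most $(5K/\delta)^d$ points of $F$ such that every $f\in F$ with $\|f\|_2\le1$ is within ℓ¹ distance $\delta$ of one of them. Indeed, take an orthogonal basis of $F$ with lengths in $[1,2]$, and round the coefficients of $f$ toward zero to multiples of $\delta/(2K)$.

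## 3. MAIN RESULTS

In this section $\mathbf D$ is any real $N\times K$ matrix with $N\le K$. Its columns need not be normalized.

**Theorem 1** *Let $\mathcal N$ be a $(k,\varepsilon)$-net with $0<\varepsilon\le1/100$, and put $h:=1+\lceil\log|\mathcal N|\rceil$. The following hold for every signal $y$.*

1. *There are at most $2^{Ch\log^2K}$ irreducible representations of $y$ with at most $k$ terms.*
2. *There is a list of at most $2^{Ch\log^2K}$ subspaces of $\mathbb R^K$, each of dimension at most $h+2$, such that for every representation $\alpha$ of $y$, some subspace $E$ of the list satisfies*
$$\min_{\beta\in E}\|\alpha-\beta\|_{(k)}\le16\,\varepsilon\,\sigma_k(\alpha),\qquad\min_{\beta\in E}\|\alpha-\beta\|_1\le16\,\sigma_k(\alpha).\tag{4}$$
3. *Both lists can be computed from $\mathbf D,\mathcal N,k,y$ in $2^{Ch\log^2K}$ steps.*

Subspaces, rather than points, are needed in the second statement because $k$ dependent atoms can carry a continuum of representations.

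The difficulty is that a net gives information at one scale only. Each use of it yields a bounded number of bits of precision, and multiplies the number of candidates by $|\mathcal N|$. The coefficients of $\alpha$ may live on $k$ widely separated scales, so plain iteration does no better than exhaustive search. Theorem 1 says that all the scales together cost only a factor $\log^2K$ in the exponent.

The entropy is also necessary for stable lists. Let $\Lambda_k(\varepsilon)$ be the least integer $n\ge0$ with the following property: for each $y$ there are at most $2^n$ subspaces of dimension at most $n$ such that every representation $\alpha$ of $y$ lies within $\|\cdot\|_{(k)}$-distance $\varepsilon\sigma_k(\alpha)$ of one of them. This definition puts no limit on computation.

**Theorem 2** *For $0<\varepsilon\le1/10$,*
$$\frac{H_k(2\varepsilon)}{\log(10/\varepsilon)}\ \le\ \Lambda_k(\varepsilon)\ \le\ C\big(1+H_k(\varepsilon/16)\big)\log^2K.\tag{5}$$

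*Proof.* The upper bound follows from Theorem 1. For the lower bound, take the list for $y=0$, with $n=\Lambda_k(\varepsilon)$. Every $z\in\mathcal B$ has $\sigma_k(z)\le1$. It is therefore within $\varepsilon$ of a point $\beta$ of one of the subspaces, and $\|\beta\|_{(k)}\le2$. In each subspace choose a maximal $\varepsilon$-separated subset of the ball of radius 2. The union of these subsets is a $(k,2\varepsilon)$-net, and by (V) it has at most $(10/\varepsilon)^n$ points. ∎

Our first application concerns matrices that may have coherence 1 and spark 2. A perturbation of rank one can destroy the null space property, but the lists stay short.

**Corollary 1** *Suppose that $\operatorname{rank}(\mathbf D-\mathbf D_0)\le r$ and that $P_1(S,\mathbf D_0)\le1/500$ for all $|S|\le k$. Then every signal has at most $2^{C(1+r)\log^2K}$ irreducible representations in $\mathbf D$ with at most $k$ terms. Given $\mathbf D$ and $\mathbf D_0$, they can be listed in that many steps.*

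*Proof.* Put $\delta=1/500$ and $V_0=\operatorname{Ker}\mathbf D\cap\operatorname{Ker}\mathbf D_0$. The orthogonal complement $F$ of $V_0$ in $\operatorname{Ker}\mathbf D$ has dimension at most $r$. Equip it with the norm $\|f\|_*=\min_{v\in V_0}\|f+v\|_1$, which an LP computes.

Among the points given by (G) that have $\|f\|_*\le1+\delta$, select a maximal $\delta$-separated subset for this norm. By (V) it has at most $(5/\delta)^r$ points. Replace each selected $f$ by some $\nu\in f+V_0$ with $\|\nu\|_1\le1+\delta$.

Every $z\in\mathcal B$ can now be written $z=\nu+v+e$ with $v\in V_0$ and $\|e\|_1\le2\delta$. Then $\|v\|_1\le3$, so $\|z-\nu\|_{(k)}\le3\delta+2\delta=1/100$. Theorem 1 applies to this net. ∎

For a Gaussian matrix $\mathbf D_0$, the hypothesis holds with high probability up to $k=cN/\log(2K/N)$ [14].

## 4. ARBITRARY DICTIONARIES

We now estimate the entropy from the coherence. Let $p:=\max_iP_1(\{i\},\mathbf D)$, the largest of the capacities studied in [5, 15]. If the atoms have unit norm, taking the inner product of $\mathbf Dz=0$ with $g_i$ gives $|z_i|\le M\|z\|_1$. Hence $p\le M$.

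**Lemma 1** *For $0<\varepsilon\le1$, one can construct a $(k,\varepsilon)$-net with at most $2^{C(1+k^2p^2/\varepsilon^2)\log^2K}$ points, in that many steps.*

*Proof.* We may assume $p>0$. The functional $z\mapsto z_i$ has norm at most $p$ on $(\operatorname{Ker}\mathbf D,\ell^1)$. By Hahn–Banach there is a matrix $\mathbf R$ with entries in $[-p,p]$ such that $\mathbf Rz=z$ on the kernel. It can be found by LP.

We now use Maurey's argument. Each $z\in\mathcal B$ is the mean of a random vector $\xi$ with values in $\{0,\pm e_1,\dots,\pm e_K\}$. Let $\bar\xi$ be the average of $t=\lceil2(kp/\varepsilon)^2\ln(4K)\rceil$ independent copies. Hoeffding's inequality gives

$$\Pr\big(\|\mathbf R\bar\xi-z\|_\infty>\varepsilon/k\big)\le2K\exp\big(-t\varepsilon^2/(2k^2p^2)\big)\le\tfrac12 .$$

Since $\|\cdot\|_{(k)}\le k\|\cdot\|_\infty$, the at most $(2K+1)^t$ possible vectors $\mathbf R\bar\xi$ form a net. ∎

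**Theorem 3** *In any real or complex dictionary of coherence $M$, every signal has at most*
$$2^{C(1+k^2M^2)\log^4K}\tag{6}$$
*irreducible representations with at most $k$ terms. They can be listed from $\mathbf D,k,y$ in that many steps. For a real matrix, normalized or not, the same holds with $p$ in place of $M$.*

*Proof.* In the real case, combine Lemma 1 with Theorem 1. In the complex case, regard the vectors $g_j$ and $\mathrm ig_j$ as a real dictionary in $\mathbb R^{2N}$. Its coherence is at most $M$. A complex irreducible representation with $k$ terms is a real irreducible representation with at most $2k$ terms, so it suffices to filter the real list. ∎

Running the algorithm for $k=1,2,\dots$ produces every solution of (1) within the bound (6), where $k$ is now the optimal value. The bound is quasi-polynomial when $k$ is any constant multiple of $1/M$. It is $2^{o(k)}$ throughout the range $\log^4K\ll k\ll M^{-2}/\log^4K$, whereas exhaustive search examines $\binom Kk$ supports. For $M=N^{-1/2}$ and $K$ polynomial in $N$, this range reaches $k=o(N/\log^4N)$.

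A minimal dependent set containing $g_i$ gives an irreducible representation of $g_i$ by its other atoms. So (6) also bounds the number of minimal dependent sets of size at most $k+1$, and the cost of deciding whether the spark is at most $k+1$.

## 5. UNIONS OF BASES

Let $\mathbf D=[\mathbf B_1,\dots,\mathbf B_L]$ be a union of real orthonormal bases. The estimate improves when one basis supplies most of the terms.

**Theorem 4** *Let $1\le k_*\le k$. Consider the irreducible representations of $y$ with at most $k$ terms, all but at most $k_*$ of which come from a single basis. There are at most $2^{C(1+kk_*M^2)\log^4K}$ of them, and they can be listed in that many steps.*

*Proof.* There are $L\le K$ choices for the dominant basis. Fix one, and write $x=(x',x'')$, where $x'$ holds the coefficients of that basis. Put $a=\lceil\sqrt{k/k_*}\,\rceil$ and define
$$\Phi x:=(ax',x'',\dots,x''),$$
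with $a^2$ copies of $x''$. The image under $\Phi$ of the set of representations of $y$ is the solution set of an explicit linear system in at most $4K^2$ unknowns. The kernel of this system is $\Phi(\operatorname{Ker}\mathbf D)$.

For $z\in\operatorname{Ker}\mathbf D$ we have $\|z'\|_\infty\le M\|z''\|_1$, by orthonormality, and $\|z''\|_\infty\le M\|z\|_1$. Since $\|\Phi z\|_1=a\|z'\|_1+a^2\|z''\|_1$, the new system has $p\le M/a$.

The map $\Phi$ preserves inclusion of supports in both directions, so it preserves irreducibility. It sends the representations in question to vectors with at most $k+a^2k_*\le5k$ terms. Finally $(5kM/a)^2\le25kk_*M^2$, and Theorem 3 applies. ∎

We next show that the exponent $k^2M^2$ cannot be reduced, even if only the sparsest representations are wanted. Let $\mathbf U_n$ be the orthogonal Walsh–Hadamard matrix of order $n$, with columns $u_j$.

**Theorem 5** *Let $n,t$ be powers of two, $N=nt^2$ and $k=nt$. In the dictionary $[\mathbf I_N,\mathbf U_N]$, whose coherence is $M=N^{-1/2}$, there is a signal for which problem (1) has optimal value $k$ and at least $2^{k^2M^2}$ solutions.*

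*Proof.* Note that $k^2M^2=n$. The matrix $\mathbf D_n=[\mathbf I_n,\mathbf U_n]$ satisfies $\mathbf D_n\mathbf D_n^{\mathsf T}=2\mathbf I_n$. By the Cauchy–Binet formula, its squared $n\times n$ minors sum to $2^n$. Each is at most 1, so at least $2^n$ sets of $n$ columns are bases. Choose $y_0\in\mathbb R^n$ outside the span of any $n-1$ columns. It has at least $2^n$ representations with $n$ terms, and none with fewer.

Write $\mathbf U_N=\mathbf U_n\otimes\mathbf U_t\otimes\mathbf U_t$ and take $y=y_0\otimes e_1\otimes u_1$. The vector $e_1\otimes u_1$ is a combination of $t$ spikes, and also of $t$ Walsh functions. Hence the representations of $y_0$ give $2^n$ distinct representations of $y$ with $nt$ terms.

For $1\le j\le t$, the map $\mathbf I_n\otimes(u_j\otimes e_j)^{\mathsf T}$ sends $y$ to a nonzero multiple of $y_0$, and each atom to a multiple of a column of $\mathbf D_n$. So any representation of $y$ uses at least $n$ atoms that this map does not annihilate. The atom $e_i\otimes e_a\otimes e_b$ survives only for $j=b$, and $u_i\otimes u_a\otimes u_b$ only for $j=a$. At least $nt$ atoms are therefore needed. ∎

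The bound (6) also cannot be made polynomial in $K$ for bounded $kM$. Take the same dictionary with $N=4^a$. The indicator of an $a$-dimensional subspace of $\mathbb F_2^{2a}$ is a combination of $2^a$ spikes, and also of $2^a$ Walsh functions. This gives a dependent set of $2/M$ atoms, which is minimal because a pair of orthonormal bases has spark at least $2/M$ [3]. There are at least $2^{a^2}$ such subspaces. So the spike at the origin has at least $2^{(\log N)^2/4}$ irreducible representations with fewer than $2/M$ terms.

## 6. PROOF OF THEOREM 1

Fix $y$, and let $\mathcal W:=\{w:\mathbf Dw\in\mathbb Ry\}$. This space contains every multiple of every representation of $y$, and contains $\operatorname{Ker}\mathbf D$ with codimension at most one. For a set $T$ of indices, write $\pi_Tw:=w_{T^c}$.

We will grow a set $T$ that captures the coefficients of a representation from the largest scale down. When there are many possibilities for the next scale, we test a set of indices, and either accept all of it or exclude about half of it. Acceptance is free of charge. The main point, Lemma 4, is that the exclusions made at all scales can be combined into one configuration at a single scale, where the net limits their number.

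### 6.1. Approximation at one scale

**Lemma 2** *Given $x\in\mathbb R^K$ and $\rho>0$, one can compute at most $|\mathcal N|$ points $x'\in x+\operatorname{Ker}\mathbf D$, with one LP each, that have the following property. If $w\in x+\operatorname{Ker}\mathbf D$, $\|w-x\|_1\le\rho$ and $\sigma_{4k}(w)\le\rho/8$, then $\|w-x'\|_1\le\rho/2$ for one of them.*

*Proof.* For $\nu\in\mathcal N$, let $u=x+\rho\nu$, and let $U$ index the $\min(4k,K)$ entries of $u$ of largest modulus. Choose, if there is one, a point $x'\in x+\operatorname{Ker}\mathbf D$ with

$$\|(x'-u)_U\|_1\le\rho/24,\qquad\|x'_{U^c}\|_1\le5\rho/24.\tag{7}$$

Any two solutions of (7) are within $\rho/2$ of each other in ℓ¹. It remains to see that $w$ is a solution for some $\nu$.

Since $(w-x)/\rho\in\mathcal B$, some $\nu$ gives $\|w-u\|_{(4k)}\le4\varepsilon\rho\le\rho/24$. This implies the first inequality in (7), and also
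$$\|w_U\|_1\ge\|u\|_{(4k)}-\rho/24\ge\|w\|_{(4k)}-\rho/12.$$
Thus $\|w_{U^c}\|_1\le\sigma_{4k}(w)+\rho/12\le5\rho/24$. ∎

The next lemma allows the entries on $T$ to be arbitrarily large.

**Lemma 3** *Let $|T|\le2k$. One can compute a subspace $V_T\subset\mathcal W$ of dimension at most $h$ that contains every vector of $\mathcal W$ supported in $T$. For each $0<\delta\le1$ one can also compute, in $(5K/\delta)^{Ch}$ steps, a set $\mathcal Q(T,\delta)\subset\mathcal W$ of at most $(5K/\delta)^{2h}$ points with the following property. Every $w\in\mathcal W$ with*
$$\|\pi_Tw\|_1\le1,\qquad\sigma_{2k}(\pi_Tw)\le\delta\tag{8}$$
*can be written $w=q+v+z$, where*
$$q\in\mathcal Q(T,\delta),\qquad v\in V_T,\quad\|\pi_Tv\|_1\le\delta,\qquad z\in8\delta\,\mathcal B.$$
*In particular $\|\pi_T(w-q)\|_1\le9\delta$.*

*Proof.* Diagonalize the quadratic form $\|z_T\|_2^2-K\|\pi_Tz\|_2^2$ on the kernel. This gives $\operatorname{Ker}\mathbf D=\mathcal W_+\oplus\mathcal W_-$, where the form is positive definite on $\mathcal W_+$ and nonpositive on $\mathcal W_-$.

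On $\mathcal W_+$ we have $\|\pi_Tz\|_1\le\sqrt K\|\pi_Tz\|_2\le\|z_T\|_1$, and so $\|z\|_1\le4\|z\|_{(k)}$. Two points of $\mathcal B\cap\mathcal W_+$ served by the same net point are therefore within $8\varepsilon\le1/2$ in ℓ¹. By (V), $\dim\mathcal W_+\le\log|\mathcal N|\le h-1$.

On $\mathcal W_-$ we have $\|z\|_2^2\le(K+1)\|\pi_Tz\|_2^2$, and so
$$\|z\|_1\le2K\|\pi_Tz\|_2.\tag{9}$$
In particular $\pi_T$ is injective on $\mathcal W_-$. Define
$$V_T:=\{v\in\mathcal W:\ \pi_Tv\perp\pi_T\mathcal W_-\}.$$
Then $\mathcal W=V_T\oplus\mathcal W_-$ and $\dim V_T\le1+\dim\mathcal W_+\le h$. Also $V_T$ contains every $w\in\mathcal W$ with $\pi_Tw=0$.

Apply (G) to $\pi_TV_T$, and choose a preimage $x\in V_T$ of each resulting point. Let $t\ge0$ be the least integer with $2^t\cdot8\delta\ge2K$, so that $2^t\le K/\delta$. Starting from each $x$, apply Lemma 2 recursively $t$ times, with radii $\rho=2^t\cdot8\delta,\ 2^{t-1}\cdot8\delta,\dots,16\delta$. Let $\mathcal Q(T,\delta)$ be the set of final points. Its size is at most $(5K/\delta)^h\,2^{ht}\le(5K/\delta)^{2h}$.

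Now let $w$ satisfy (8), and write $w=v_0+w_-$ with $v_0\in V_T$ and $w_-\in\mathcal W_-$. By orthogonality, $\|\pi_Tv_0\|_2\le1$ and $\|\pi_Tw_-\|_2\le1$. Choose a starting point $x$ such that $v:=v_0-x$ has $\|\pi_Tv\|_1\le\delta$.

The vector $w':=w-v=x+w_-$ lies in $x+\operatorname{Ker}\mathbf D$, and $\|w'-x\|_1\le2K$ by (9). Moreover $\sigma_{4k}(w')\le\sigma_{2k}(\pi_Tw')\le2\delta$, which is at most $\rho/8$ for every radius used. By Lemma 2, some final point $q$ satisfies $z:=w'-q\in8\delta\mathcal B$. ∎

### 6.2. The search tree

Set
$$\eta:=(4K)^{-2},\qquad m:=8h\lceil\log(1/\eta)\rceil .$$
Then $m\le Ch\log K$. Since $5K<1/\eta$, Lemma 3 gives
$$|\mathcal Q(T,\eta^3)|<2^m.\tag{10}$$

A **state** is a pair $(T,X)$ of disjoint sets of indices with $|T|\le2k$. The indices in $T$ have been accepted, and those in $X$ have been excluded. For $1\le b\le m$, call $q\in\mathcal Q(T,\eta^4)$ **$b$-admissible** at this state if $u=\pi_Tq$ satisfies

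$$\|u\|_1\le1,\quad\sigma_{\lfloor bk/m\rfloor}(u)\le\eta^3,\quad\|u_X\|_1\le\eta^3,\quad\big||u_i|-\eta\big|\ge\eta^2\ \text{ for all }i.\tag{11}$$

The **pattern** of $q$ is the set $\{i:|u_i|>\eta\}$. It is disjoint from $T\cup X$. Let $\mathcal F_b$ be the family of patterns of the $b$-admissible points.

A family **shatters** a set $I$ if every subset of $I$ is the intersection of $I$ with a member of the family. The Sauer–Shelah lemma [11] says that a family of subsets of $\{1,\dots,K\}$ that shatters no set of size $d+1$ has at most $\sum_{i\le d}\binom Ki\le(K+1)^d$ members.

We start from $(\emptyset,\emptyset)$. The moves available at a state, and their prices, are as follows.

* **Case 1: some $\mathcal F_b$ shatters a set $I$ of size $2b-1$.** Fix one such pair $(b,I)$. The set $I$ lies inside a pattern, so it is disjoint from $T\cup X$.
  * The *accepting move* leads to $(T\cup I,X)$ and has price $0$.
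  * For each $I'\subset I$ of size $b$, an *excluding move* leads to $(T,X\cup I')$ and has price $b$.
* **Case 2: there is no such pair.** For each $b$ and each nonempty $A\in\mathcal F_b$, a *pattern move* leads to $(T\cup A,X)$ and has price $b-1$.

A move is allowed only if it keeps $|T|\le2k$. The algorithm explores all sequences of allowed moves of total price at most $11m$. Let $\mathcal T$ be the family of all the sets $T$ that it meets.

At any state there are at most $(K+1)^{2j}$ moves of price $j$, for each $j\ge0$. This is clear in Case 1, and is the Sauer–Shelah lemma in Case 2. Each move enlarges $T\cup X$, so a sequence has at most $K$ moves. A sequence of prices is determined by its length and by a multiset of at most $11m$ positions, so there are at most $(K+1)^{11m+1}$ of them. The tree therefore has at most

$$(K+1)^{33m+1}\le2^{Ch\log^2K}\tag{12}$$

nodes. At each node, computing $\mathcal Q(T,\eta^4)$ and searching exhaustively for a shattered set of size less than $2m$ also takes at most $2^{Ch\log^2K}$ steps.

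**Lemma 4** *Along any sequence of allowed moves from $(\emptyset,\emptyset)$, whatever its price, $|X|<m$.*

*Proof.* Suppose not, and stop at the first state $(T,X)$ with $|X|\ge m$. Then $|X|<2m$. Let $I_1,\dots,I_n$ be the excluded sets, in order, and put $b_a=|I_a|$. Thus $n\le K$ and $\sum_ab_a=|X|$.

At the state where $I_a$ was excluded, it was shattered by $\mathcal F_{b_a}$. For each $A\subset I_a$, choose a point $q^{a,A}$ that was $b_a$-admissible at that state and whose pattern meets $I_a$ exactly in $A$. For each of the $2^{|X|}$ tuples $\mathbf A=(A_1,\dots,A_n)$, put
$$w^{\mathbf A}:=\frac1n\sum_{a=1}^nq^{a,A_a}\in\mathcal W.$$
The final set $T$ contains all the earlier ones, and $\sum_a\lfloor b_ak/m\rfloor\le2k$. So (11) gives
$$\|\pi_Tw^{\mathbf A}\|_1\le1,\qquad\sigma_{2k}(\pi_Tw^{\mathbf A})\le\eta^3.$$
By Lemma 3, each $\pi_Tw^{\mathbf A}$ is within ℓ¹ distance $9\eta^3$ of a point of $\pi_T\mathcal Q(T,\eta^3)$.

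Let $\mathbf A\ne\mathbf A'$. Let $a$ be the first position where they differ, and pick $i$ in the symmetric difference of $A_a$ and $A'_a$. Then $i\in X$, so $i\notin T$. Compare the two sums at the coordinate $i$.

* The terms before position $a$ are equal.
* The terms at position $a$ differ by at least $2\eta^2$, by the last condition in (11).
* The terms at each later position differ by at most $2\eta^3$, because $i$ had been excluded by then.

Hence
$$|w_i^{\mathbf A}-w_i^{\mathbf A'}|\ge2\eta^2/K-2\eta^3=(32K-2)\eta^3>18\eta^3.$$
Different tuples therefore require different points of $\mathcal Q(T,\eta^3)$. This gives $|\mathcal Q(T,\eta^3)|\ge2^{|X|}\ge2^m$, contrary to (10). ∎

### 6.3. Following a representation

**Lemma 5** *For every representation $\alpha$ of $y$, some $T\in\mathcal T$ satisfies*
$$\|\pi_T\alpha\|_1\le\eta^{-4}\sigma_k(\alpha).\tag{13}$$

*Proof.* Let $S$ index $k$ entries of $\alpha$ of largest modulus, and put $\sigma=\|\alpha_{S^c}\|_1=\sigma_k(\alpha)$. As long as (13) fails, we will find a move that preserves
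$$X\cap S=\emptyset,\qquad|T|\le2|T\cap S|.\tag{14}$$
The second condition implies $|T|\le2k$, so the move is allowed.

In Case 1, if $|I\cap S|\ge b$, make the accepting move. Otherwise $|I\setminus S|\ge b$, and we exclude $b$ indices of $I\setminus S$. Both choices preserve (14).

In Case 2, put $\rho=\|\pi_T\alpha\|_1$. Since (13) fails, $\sigma<\eta^4\rho$. Choose $\theta\in[2\rho,4\rho]$ such that $u=\pi_T\alpha/\theta$ satisfies
$$\big||u_i|-\eta\big|\ge2\eta^2\quad\text{for all }i.$$
This is possible because each index forbids an interval of values of $\ln\theta$ of length at most $\ln\frac{1+2\eta}{1-2\eta}\le5\eta$, and $5K\eta<\ln2$. Define
$$A:=\{i\notin T:|\alpha_i|>\eta\theta\},\qquad J:=\{i\in S\setminus T:|\alpha_i|>\eta^5\rho\}.$$
The set $A$ is nonempty, because $\rho/K>4\eta\rho\ge\eta\theta$. It is contained in $J$, because the entries outside $S$ have modulus at most $\sigma<\eta^4\rho$. We also have
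$$\|u\|_1\le\tfrac12,\qquad\|u_{J^c}\|_1\le\frac{\sigma+K\eta^5\rho}{2\rho}\le\eta^4,\qquad X\subset J^c.$$

Lemma 3, applied to $\alpha/\theta$, gives $q\in\mathcal Q(T,\eta^4)$ with $\|\pi_Tq-u\|_1\le9\eta^4$. Put $b=\lceil|J|m/k\rceil$. Then $1\le b\le m$ and $\lfloor bk/m\rfloor\ge|J|$. Since $10\eta^4\le\eta^3$, the point $q$ satisfies (11), and its pattern is $A$. We make the corresponding pattern move. It preserves (14), and its price is $b-1<|J|m/k$.

There are at most $K$ moves, so we reach a state where (13) holds. It remains to bound the total price. Accepting moves are free. Excluding moves cost $|X|<m$ in total, by Lemma 4.

The quantity $\|\pi_T\alpha\|_1$ never increases, and a pattern move reduces it from $\rho$ to at most $K\eta\theta\le\eta^{1/2}\rho$. Suppose that $i\in J$ at some pattern move, so that $|\alpha_i|>\eta^5\rho$. After this move and nine further pattern moves, we have $\|\pi_T\alpha\|_1\le\eta^5\rho<|\alpha_i|$, so $i$ has entered $T$. Each index of $S$ thus belongs to at most ten of the sets $J$, and the pattern moves cost at most $10k\cdot m/k=10m$.

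The total price is at most $11m$, so the algorithm explores this sequence of moves. ∎

### 6.4. End of the proof

*Irreducible representations.* If $\alpha$ has at most $k$ terms, then $\sigma_k(\alpha)=0$. By Lemma 5, its support lies in some $T\in\mathcal T$. By Lemma 3, the kernel vectors supported in $T$ form a space of some dimension $d\le h$.

If $\alpha$ is irreducible, its atoms extend to a maximal independent subfamily of $(g_i)_{i\in T}$, and $\alpha$ is the only representation of $y$ in that subfamily. Such a subfamily omits exactly $d$ indices of $T$. So it suffices to solve at most $K^h$ linear systems for each $T$. Together with (12), this proves the first statement and the bound on the cost of its list.

*Subspaces.* For each $T\in\mathcal T$, put in the list the space $V_T$ and all the spaces
$$V_T+\mathbb Rq+\mathbb R\nu,\qquad q\in\mathcal Q(T,\delta),\quad\nu\in\mathcal N,$$
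where $\delta$ runs over the powers of two in $[\eta^4,1]$. Their number, their dimensions and the cost of computing them are as claimed.

Given $\alpha$, take $T$ from Lemma 5 and let $\rho=\|\pi_T\alpha\|_1$. If $\rho=0$, then $\alpha\in V_T$. Otherwise let $\delta$ be the least power of two that is at least $\min(1,\sigma_k(\alpha)/\rho)$. By (13), $\delta\in[\eta^4,1]$. Also $\rho\delta\le2\sigma_k(\alpha)$, and $\alpha/\rho$ satisfies (8).

Write $\alpha/\rho=q+v+z$ as in Lemma 3, and choose $\nu\in\mathcal N$ with $\|z-8\delta\nu\|_{(k)}\le8\delta\varepsilon$. The vectors $\rho(q+v+8\delta\nu)$ and $\rho(q+v)$ give the two inequalities in (4).

*Size of the numbers.* Suppose that $\mathbf D$, $y$ and $\mathcal N$ are rational. Each set $\mathcal Q(T,\delta)$ is computed afresh from the input, so no numerical data accumulate along the tree. The subspaces and grids in Lemma 3 come from rational elimination, the quadratic form being diagonalized by congruence. The $O(\log K)$ nested LPs have constraint matrices built from $\mathbf D$ and $0,\pm1$, and earlier solutions enter only their right-hand sides. If we take vertex solutions, each LP multiplies the common denominator by an integer of polynomial length. All numbers therefore have polynomial length. This completes the proof of Theorem 1. ∎

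## 7. CONCLUSION

The kernel of a dictionary continues to govern sparse decomposition after uniqueness is lost. Its entropy at one scale bounds the number of irreducible sparse representations of every signal and, once a net is known, the cost of finding them. It also determines the complexity of stable lists, in the sense of (5). For dictionaries of coherence $M$, the worst-case exponent is $1+k^2M^2$ up to logarithmic factors.

Several questions remain. We do not know the best powers of $\log K$. The converse in Theorem 2 concerns stable lists, and gives no lower bound on the number of exactly sparse representations in a given dictionary. We construct nets under the hypotheses of Corollary 1 and Lemma 1, but we have no efficient way to find a nearly smallest net for an arbitrary matrix. Finally, our stability estimate is in terms of ℓ¹ tails of the coefficients, and a corresponding criterion for Euclidean noise on the signal would be of interest.
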